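# Choosing the Origin in Preferential Multi-Objective Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dueling scalarized Thompson sampling (DSTS) explores trade-offs between $m$ latent objectives using pairwise comparisons and random Chebyshev scalarizations. Comparisons determine each objective only up to an additive constant, while Chebyshev scalarizations depend on these constants, so an origin must be chosen. We ask whether this choice affects how fast DSTS learns. On finite design spaces, we study a family of origins that includes a reference design and the mean, median, minimum and maximum of each objective. With the maximum, known as the ideal point, the Bayesian scalarized regret after $n$ queries is at most $n^{m/(m+2)+o(1)}$. With every other member of the family, it is $\Omega(n/\log n)$. We also determine almost sure rates. With the ideal point, cumulative posterior regret has the optimal order $n^{1/3}$, and we compute its exact constant. On the instances that defeat the other origins, it has order $n/\log n$, although the optimal order is $\sqrt n$. Occasional forced comparisons restore that order.

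## 1 Introduction

Preferential Bayesian optimization (PBO) searches for good designs by asking a decision-maker (DM) to compare them. Astudillo et al. (2024) extended PBO to several objectives and proposed DSTS. At each iteration, DSTS draws a random trade-off and shows the DM the designs that are best for it under independent posterior samples. They proved consistency for a modified version that sometimes compares against a fixed reference design.

Adding a constant to a latent objective changes no comparison. With one objective, it is harmless to remove this ambiguity by giving some design the value zero or by centering the values. With several objectives, the constants determine which objective is the bottleneck in a Chebyshev scalarization, and hence which design is shown.

For example, in exoskeleton personalization one could measure comfort and efficiency relative to the default gait, the average gait, or the best attainable value of each objective. These look like interchangeable conventions. *Does DSTS learn equally fast under all of them?*

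It does not. Most origins depend on dominated designs. DSTS rules out such a design after $O(\log n)$ comparisons, and its estimate of the origin then barely improves. Our contributions are the following.

- We show that, in a broad family of origins, only the ideal point avoids Bayesian regret $\Omega(n/\log n)$.
- When the origin depends on a dominated design, we identify the rate of DSTS, $n/\log n$, and the optimal rate, $\sqrt n$. Reference comparisons, introduced by Astudillo et al. for their proof, close this gap when made with probability $n^{-1/2}$.
- For the ideal point, we find the exact asymptotic allocation and regret of DSTS, and show that no policy has a better rate.

## 2 Related work

### 2.1 Preference-based optimization

DSTS descends from self-sparring (Sui et al., 2017). Consistency is the only published guarantee for it that we know. Recent work on objective-wise comparisons studies Pareto set identification (Shan et al., 2026; Cheng et al., 2027), a target that involves no origin.

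The random trade-off resembles the context in a contextual dueling bandit. There, $\sqrt n$-type bounds are known (Saha and Krishnamurthy, 2022; Li et al., 2024), as are gap-dependent bounds (Sekhari et al., 2023). In those models, a comparison directly measures the preference being optimized. Here the utility difference between two designs also depends on the designs that set the origin.

Wang et al. (2024) subtract a reference reward before combining learned rewards nonlinearly. We study the online cost of learning such a reference. That Thompson sampling can neglect informative but suboptimal actions is known (Russo and Van Roy, 2018). We show that a normalization alone can create such actions.

### 2.2 Multi-objective optimization

Classical Chebyshev methods measure distance from the ideal point (Miettinen, 1999), while hypervolume scalarizations use a dominated point (Golovin and Zhang, 2020). Knowles (2006) used random Chebyshev scalarizations in Bayesian optimization.

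Our regret is that of Paria et al. (2020). For observable objectives and any fixed origin, their bound for Thompson sampling is $\tilde O(\sqrt n)$ on finite spaces.

Our proofs use three familiar ideas: confidence sets for posterior samples (Russo and Van Roy, 2014), quadratic loss near decision boundaries (Goldenshluger and Zeevi, 2013), and asymptotic normality through convexity (Hjort and Pollard, 1993).

## 3 Problem setting

**Preferences.** The design space $\mathbb X$ is finite, with $|\mathbb X|\ge3$. The objectives are $f=(f_1,\dots,f_m):\mathbb X\to\mathbb R^m$, with $m\ge2$.

**Origins.** An origin is a map
$$z_j(f)=b_j+\zeta(f_j),\qquad j=1,\dots,m.$$
Here $b\in\mathbb R^m$ is fixed and $\zeta:\mathbb R^{\mathbb X}\to\mathbb R$ is continuous. On the vectors with any given strict ordering of the designs, $\zeta$ is a weighted average with fixed nonnegative weights. (Such maps are called Choquet integrals.)

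Examples are $f_j(x_{\rm ref})$ and the mean, median, minimum and maximum of $f_j$. We call the case $\zeta=\max$ the *ideal point*, whatever $b$ is. Let $Z$ be the set of designs on which $\zeta$ depends.

Fix $\rho>0$ and write $y(x)=f(x)-z(f)$. For $\theta$ in the probability simplex $\Theta\subset\mathbb R^m$, the utility of $x$ is
$$u_x(f,\theta)=\min_j\theta_jy_j(x)+\rho\sum_j\theta_jy_j(x).$$
Let $\chi(f,\theta)$ be a maximizing design, chosen by a fixed tie-breaking rule.

**Feedback.** At iteration $n$, an independent uniform $\theta_n\in\Theta$ is drawn. A policy sees $\theta_n$ and selects two designs $x_{n,1},x_{n,2}$, possibly equal. Independently for each $j$, the DM prefers the first with probability
$$\left[1+\exp\big(-(f_j(x_{n,1})-f_j(x_{n,2}))/\lambda_j\big)\right]^{-1},$$
where $\lambda_j>0$ is known.

**Goal.** The loss at iteration $n$ is
$$\ell_n=\max_xu_x(f,\theta_n)-\tfrac12\sum_{i=1}^2u_{x_{n,i}}(f,\theta_n).$$
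Let $\bar\ell_n$ be its conditional expectation given the history before iteration $n$. The *regret* is $R_n=\sum_{t\le n}\ell_t$, and the *posterior regret* is $\bar R_n=\sum_{t\le n}\bar\ell_t$. Their common expectation is the *Bayesian regret*.

## 4 Dueling scalarized Thompson sampling with an origin

### 4.1 Probabilistic model

Utilities and responses depend only on the class of $f$ in the space $W$ of functions modulo constant vectors. We assume that the prior induces a nondegenerate Gaussian law on $W$, and we use exact posteriors.

### 4.2 Sampling policy

DSTS draws independent posterior samples $g,g'$ and queries $(\chi(g,\theta_n),\chi(g',\theta_n))$. When $\zeta(f_j)=f_j(x_{\rm ref})$, this is exactly the algorithm of Astudillo et al. with a prior that fixes $f(x_{\rm ref})=-b$.

*Modified DSTS* replaces the second design, with probability $n^{-1/2}$, by a uniform element of $Z$. When $Z=\{x_{\rm ref}\}$, this is their modification with a decaying probability.

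### 4.3 Theoretical analysis

**Theorem 1.** *For every prior and all $b,\rho,\lambda$ as above, DSTS satisfies the following.*

*(a) If $\zeta=\max$, then $\mathbf ER_n\le n^{m/(m+2)+o(1)}$.*

*(b) If $\zeta\ne\max$, then $\mathbf ER_n=\Omega(n/\log n)$.*

To describe individual instances, call a design *exposed* if it is optimal for some $\theta$, and *hidden* otherwise. Let $V$ be the set of exposed designs.

If each $f_j$ takes distinct values, then for $g$ near $f$ we have $z_j(g)=b_j+\sum_x\alpha_{j,x}g_j(x)$, where each $\alpha_j$ is a probability vector. Hence
$$u_x(g,\theta)=\min_j\theta\cdot a_{x,j}(g),\qquad a_{x,j}(g)=(\rho I+\mathbf e_j\mathbf e_j^\top)(g(x)-z(g)),$$
with affine maps $a_{x,j}$. A minimizing $j$ is a *bottleneck* of $x$.

A *tie* is a $\theta$ at which several designs are optimal under $f$. It is *regular* if it is interior to $\Theta$ and the bottlenecks of the optimal designs give exactly two distinct affine maps. We consider two kinds of instance.

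- The origin is **exposed** if $\zeta=\max$ or $Z\subseteq V$.
- The origin is **dominated** if, for some $j$, two conditions hold. First, $\alpha_{j,w}>0$ for a design $w$ that is worse in every objective than some exposed design. Second, at some regular tie, $j$ is the only bottleneck of one optimal design and is not a bottleneck of the other.

The second condition says that moving $z_j$ moves a decision boundary.

**Theorem 2.** *Almost surely on the event that the origin is dominated:*

*(a) DSTS has $\bar R_n\asymp n/\log n$;*

*(b) any given policy has $\bar R_n=\Omega(\sqrt n)$;*

*(c) modified DSTS has $\bar R_n\asymp\sqrt n$.*

For a pair $e=\{x,x'\}$ of distinct designs, let $N_e(n)$ count its queries before iteration $n$, and let $\Gamma_e$ be its set of regular ties. Put $E=\{e:\Gamma_e\ne\emptyset\}$ and $\Gamma=\bigcup_e\Gamma_e$.

For almost every $f$, the set $\Gamma$ consists of finitely many flat pieces. Near each piece, the law of $\theta$ factors as $d\gamma\,\mu(d\omega)$, where $\gamma=u_x-u_{x'}$ and $\omega$ ranges over the piece. This defines a finite measure $\mu$ on $\Gamma$.

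Let $v_\omega$ be the derivative of $(u_x-u_{x'})(f,\omega)$ with respect to $f$. For counts $N=(N_e)$, define
$$J_N(h)=\sum_{e=\{x,x'\}}N_e\sum_jI_{e,j}\,(h_j(x)-h_j(x'))^2,\qquad \sigma^2(\omega;N)=\sup_{h:\,v_\omega(h)\ne0}\frac{v_\omega(h)^2}{J_N(h)}.$$
Here $I_{e,j}=p(1-p)/\lambda_j^2$, where $p$ is the win probability for $e$ in objective $j$. Thus $J_N$ is the Fisher information, and $\sigma^2$ is the asymptotic variance of the utility gap.

**Theorem 3.** *Almost surely on the event that the origin is exposed and $|V|\ge2$, the system*
$$\nu_e=\frac3{\sqrt\pi}\int_{\Gamma_e}\sigma(\omega;\nu)\,\mu(d\omega)\quad(e\in E),\qquad\nu_e=0\quad(e\notin E)$$
*has a unique solution that is positive on $E$, and DSTS satisfies*
$$\frac{N_e(n)}{n^{2/3}}\to\nu_e,\qquad\frac{\bar R_n}{n^{1/3}}\to3\int_\Gamma\sigma^2(\omega;\nu)\,\mu(d\omega).$$
*On the same event, any given policy almost surely has $\bar R_n=\Omega(n^{1/3})$.*

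In Theorems 2 and 3, the realized regret of DSTS satisfies $c\bar R_n\le R_n\le C\bar R_n\log\log n$ for large $n$. All proofs are in Appendix A.

## 5 An example

Take $m=2$, $b=0$ and $\rho<1$. Consider three designs with generic values near
$$f(x)=(2,1),\qquad f(x')=(1,2),\qquad f(w)=(0,0).$$
If the origin is $f(w)$, the minimum or the mean, then $x$ and $x'$ tie near $\theta=(\frac12,\frac12)$ with different bottlenecks. The origin is dominated, so $\bar R_n\asymp n/\log n$.

For the ideal point, write $f(x)-f(x')=(d_1,-d_2)$. Then $u_x-u_{x'}=(1+\rho)(\theta_1d_1-\theta_2d_2)$, and the only tie is $\omega=(d_2,d_1)/(d_1+d_2)$. With $e=\{x,x'\}$, Theorem 3 gives
$$\bar R_n\sim(1+\rho)\left(\frac{3\pi n}{d_1+d_2}\right)^{1/3}\left(\frac{\omega_1^2}{I_{e,1}}+\frac{\omega_2^2}{I_{e,2}}\right)^{2/3}.$$

Each version is judged against its own scalarization, and each eventually identifies the Pareto set. They differ in how quickly they learn which design serves a given trade-off.

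## 6 Conclusion

The normalization of latent objectives can change the regret of DSTS from order $n^{1/3}$ to nearly linear. Our results support using the ideal point. If an application requires another origin, the designs that define it should receive forced comparisons.

Our analysis concerns finite spaces, pairwise queries, exact posteriors and scalarized regret. It makes no claim about hypervolume. We do not claim that the exponent in Theorem 1(a) is sharp. For origins other than the ideal point, some instances fall under neither Theorem 2 nor Theorem 3.

## A Proofs of theoretical results

### A.1 Notation and basic facts

For $U\subseteq\mathbb X$, put $\|h\|_U=\max_{j}\max_{x,x'\in U}|h_j(x)-h_j(x')|$ and $\|h\|=\|h\|_{\mathbb X}$. We also use the following notation.

- $\mathbf P_n$ and $\mathbf E_n$ condition on the history before iteration $n$. Under them, $g,g'$ are independent posterior draws and $\theta$ is independent and uniform.
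- $p_e(n)$ is the conditional probability of querying $e$, and $M(n)=\sum_eN_e(n)$.
- $N_A(n)$ is one plus the number of earlier queries joining $A$ to its complement, and $N_w=N_{\{w\}}$.
- $\kappa_n(U)$ is the largest $k$ such that any two designs of $U$ are joined by a path of pairs with $N_e(n)\ge k$.
- $r(g,g')=\mathbf E_\theta[\max_xu_x(g,\theta)-u_{\chi(g',\theta)}(g,\theta)]$. Under DSTS, $\bar\ell_n=\mathbf E_nr(g,g')$.

Utilities are uniformly Lipschitz in $g$, and $C(1+\|g\|)$-Lipschitz in $\theta$. Also, $r(g,g')\le C\min(\|g\|,\|g-g'\|)$.

Let $\mathbf 1_A$ equal one in every objective on $A$, and zero elsewhere. Adding $\beta\mathbf 1_A$, with $\beta\ge0$, raises each $z_j$ by an amount in $[0,\beta]$. Therefore
$$(u_x-u_{x'})(g+\beta\mathbf 1_A,\theta)\ge(u_x-u_{x'})(g,\theta)+\rho\beta\qquad(x\in A,\ x'\notin A).\tag1$$

We repeatedly use the following *counting principle* (Freedman, 1973). For bounded nonnegative adapted variables, their sum and the sum of their conditional expectations almost surely either both converge, or both diverge with ratio tending to one.

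In almost sure statements, we fix the true $f$, and the constants $c,C>0$ may depend on $f$ and on the sample path.

### A.2 Geometry of ties

**Lemma 1.** *Almost every $f$ is generic, in the following sense.*

1. *Each objective takes distinct values.*
2. *For $x\ne x'$, every coordinate of $a_{x,j}(f)-a_{x',k}(f)$ is nonzero.*
3. *Three distinct maps $a_{x,j}$, not all belonging to one design, have noncollinear values at $f$.*
4. *Every exposed design is the unique optimum for some $\theta$.*

*Proof.* Property 1 is clear. Fix the orderings of the objectives. The vectors $y_i$ then range independently over open subsets of the hyperplanes $\sum_x\alpha_{i,x}y_i(x)=-b_i$. Since $\alpha_i\ge0$, a linear form in $y_i$ with coefficients of both signs is nonconstant there. This proves property 2.

For property 3, label the maps $a=a_{x,j}$, $a'=a_{x',k}$ and $a''=a_{x'',l}$, with $x''\notin\{x,x'\}$. Suppose they are collinear on a set of positive measure. The rational functions $(a'_i-a''_i)/(a_i-a''_i)$ then agree for all $i$. They involve disjoint variables, so they equal a constant $\beta$. Thus
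$$a'-\beta a-(1-\beta)a''\equiv0,\qquad\beta\notin\{0,1\}.$$
If $x\ne x'$, every coordinate of this expression has coefficients of both signs. If $x=x'$, then $j\ne k$, and the same holds in coordinate $k$ when $\beta<1$ and in coordinate $j$ when $\beta>1$. Both cases are impossible.

Finally, (1) shows that $\max_\theta(u_x-\max_{x'\ne x}u_{x'})$ increases strictly in the direction $\mathbf 1_{\{x\}}$. Its zero set is therefore null, which proves property 4. ∎

In all statements about a fixed $f$ below, $f$ is generic and $|V|\ge2$.

Let $S$ be the closed set of nonregular ties. Each point of $S$ satisfies two linearly independent equations $\theta\cdot\psi=\theta\cdot\psi'=0$ from a finite list. This follows from property 2 for ties on the boundary of $\Theta$, and from property 3 otherwise.

Let $\Gamma^\eta$ be the set of ties at distance at least $\eta$ from $S$. It is a finite disjoint union of compact flat pieces, and $\mu(\Gamma\setminus\Gamma^\eta)\to0$ as $\eta\to0$.

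On a piece with maps $a_{x,j}$ and $a_{x',k}$, let $a$ be their difference, and put $v_\theta(h)=\theta\cdot(a(f+h)-a(f))$. Choose $\xi$ with $\sum_i\xi_i=0$ and $\xi\cdot a(f)=1$. This is possible because $a(f)$ is nonzero and orthogonal to a point of $\Theta$.

The *tube* $\mathcal T^\eta$ consists of the points $\theta=\omega+\gamma\xi$ with $\omega\in\Gamma^\eta$ and $|\gamma|\le\gamma_0$. Take $\gamma_0$ small and $g$ near $f$. By compactness, the parts of the tube over different pieces are disjoint and interior to $\Theta$. On each part, all designs other than $x,x'$ trail by a constant, and
$$u_x-u_{x'}=\theta\cdot a(g)=\big(1+v_\xi(g-f)\big)\big(\gamma-\tau_\omega(g)\big),\qquad\tau_\omega(g)=\frac{-v_\omega(g-f)}{1+v_\xi(g-f)}.\tag2$$

**Lemma 2.** *The graph $(V,E)$ is connected. Moreover:*

*(a) For $g$ near $f$, two designs are within $\gamma$ of optimal with probability at most $C\gamma$. Hence $r(g,g')\le C\|g-g'\|^2$ for such $g$ and all $g'$.*

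*(b) As $g,g'\to f$, with $h=g-g'$,*
$$\mathbf P_\theta\big(\{\chi(g,\theta),\chi(g',\theta)\}=e\big)=\int_{\Gamma_e}|v_\omega(h)|\,d\mu+o(\|h\|),$$
$$r(g,g')=\tfrac12\int_\Gamma v_\omega(h)^2\,d\mu+o(\|h\|^2).$$

*Proof.* Remove from the interior of $\Theta$ the finitely many codimension-two subspaces that contain $S$. The remainder is connected and dense. On it, the component of $(V,E)$ containing the optimal designs is locally constant. Property 4 now gives connectivity.

For linearly independent $a$ and $\psi$, we have, locally uniformly in $a$,
$$\mathbf P(|\theta\cdot a|\le\gamma)\le C\gamma,\qquad\mathbf P(|\theta\cdot a|\le\gamma,\ |\theta\cdot\psi|\le\eta)\le C\gamma\eta.$$
Indeed, each probability is proportional to the volume of the cone joining the event to $0$. That cone lies in the unit cube and satisfies the same inequalities.

If two designs are within $\gamma$ of optimal, then $|\theta\cdot(a_{x,j}-a_{x',k})(g)|\le\gamma$ for some $x\ne x'$ and $j,k$. Also, $\chi(g',\theta)$ is always within $C\|h\|$ of optimal under $g$. This proves (a).

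For (b), fix $\eta$. By compactness, when $g,g'$ are close enough to $f$, every $\theta\notin\mathcal T^\eta$ at which their choices differ lies within $2\eta$ of $S$. In each of the listed pairs $\psi,\psi'$, one vector is not parallel to the relevant $(a_{x,j}-a_{x',k})(f)$. These $\theta$ therefore have probability at most $C\eta\|h\|$, and they contribute at most $C\eta\|h\|^2$ to $r$.

Inside the tube, the choices differ when $\gamma$ lies between $\tau_\omega(g)$ and $\tau_\omega(g')$. This interval has length $|v_\omega(h)|+o(\|h\|)$, uniformly in $\omega$. Integrate using (2), and let $\eta\to0$. ∎

### A.3 The posterior

For a nonempty proper subset $A\subset\mathbb X$, let $\pi_t(A,\theta)$ be the posterior probability that $\chi(g,\theta)\in A$. Let $\pi_t(A)$ be its average over $\theta$. Let $q_t(A)$ be the posterior probability that $A$ contains a design exposed under $g$.

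**Lemma 3.** *For $n\ge3$, put $\delta=cN_A(t)^{-1/2}\log^{-2}n$ and $\varepsilon_{t,n}=\mathbf P_t(\|g\|>\log n)+C/n$. With constants independent of the history,*
$$\pi_t(A,\theta)\ge c\big(\pi_t(A,\theta_0)-\varepsilon_{t,n}\big)\quad\text{if }|\theta-\theta_0|\le\delta,$$
$$\pi_t(A)\ge c\,\delta^{m-1}\big(q_t(A)-\varepsilon_{t,n}\big).$$

*Proof.* Write the posterior density as $e^{-\Phi}$, and let $\Phi'$ be the derivative in the direction $\mathbf 1_A$. The second derivative in this direction is at most $CN_A$. Thus, for all real $\beta$,
$$1=\int e^{-\Phi(g+\beta\mathbf 1_A)}dg\ge e^{-CN_A\beta^2}\,\mathbf E_te^{-\beta\Phi'}.$$
By Chernoff's bound, the set $G=\{\|g\|\le\log n,\ |\Phi'|\le\sqrt{N_A}\log n\}$ has probability at least $1-\varepsilon_{t,n}$.

Take $\beta=1/(\sqrt{N_A}\log n)$. Translation by $\beta\mathbf 1_A$ reduces the density on $G$ by at most a constant factor. Suppose that $g\in G$ and that $A$ contains an optimum at $\theta_0$. By (1) and the Lipschitz bound in $\theta$, the translate of $g$ selects a design in $A$ throughout the $\delta$-ball around $\theta_0$. This ball has probability at least $c\delta^{m-1}$. Both inequalities follow. ∎

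Call a run *connected* if the pairs queried infinitely often connect $\mathbb X$.

**Lemma 4.** *The following hold almost surely for any policy.*

*(a) On connected runs, the maximum likelihood estimate $\hat f_n$ eventually exists and tends to $f$. Let $Y$ be $g-\hat f_n$ in orthonormal coordinates for $J_{N(n)}$. Its posterior density converges to the standard normal density and is bounded by $Ce^{-|Y|/4}$. For large $n$ and all $\gamma>0$,*
$$\mathbf P_n(\|g-\hat f_n\|_U\ge\gamma)\le C\exp\big(-c\,\kappa_n(U)\min(\gamma,\gamma^2)\big).\tag3$$

*(b) On other runs, $\bar R_n=\Omega(n)$. Runs of DSTS and modified DSTS are connected.*

*Proof.* (a) Eventually every pair in some spanning tree has produced both outcomes in every objective. The log-likelihood $L_n$ then has a unique maximizer on $W$.

Suppose that $\|\hat f_n-f\|\ge\varepsilon$. For some $j$ and some cut $(A,A^c)$, every value of $\hat f_{n,j}-f_j$ on $A$ exceeds every value on $A^c$ by at least $\varepsilon/|\mathbb X|$. By the score equations, the number of wins of $A$ over $A^c$ equals its fitted value. That value exceeds the sum of the true win probabilities by at least $c_\varepsilon N_A$. Since $N_A\to\infty$, the strong law for the successive outcomes of each pair rules this out for large $n$. Hence $\hat f_n\to f$.

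Put $B_n(g)=L_n(\hat f_n)-L_n(g)$. Because the score vanishes at $\hat f_n$, this is a sum over $e,j$ of $N_e$ times a Bregman divergence of $\log(1+\exp(\cdot))$. If $d$ is the increment of $g_j-\hat f_{n,j}$ across $e$, the corresponding term is at least $cN_e\min(|d|,d^2)$. As $g,\hat f_n\to f$, it equals $(\frac12+o(1))N_eI_{e,j}d^2$.

Since $\kappa_n(\mathbb X)\to\infty$, we get $B_n\to|Y|^2/2$ locally uniformly in $Y$. By convexity, eventually $B_n\ge|Y|/4$ whenever $|Y|\ge1$. The prior density is bounded, positive and continuous, so the claims about the density follow, and $\mathbf E_ne^{B_n/2}\le C$. Markov's inequality and the termwise lower bound give (3).

(b) Use as coordinates the differences within components and the offsets between components. The likelihood factor from pairs joining different components is eventually a fixed positive function. By the proof of (a), the remaining factor, normalized as a density on the first group of coordinates, converges weakly to the point mass at the true differences. Hence the posterior mass of any neighborhood of $f\pm\beta\mathbf 1_A$, for a component $A$, stays bounded away from zero.

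For large $\beta$, (1) shows that every design outside $A$ loses at least one on the first neighborhood, for every $\theta$. Every design in $A$ does so on the second. Thus $\bar\ell_n\ge c$. Both versions of DSTS would also cross this cut with probability bounded below, contradicting the counting principle. ∎

Write $\sigma_n(\omega)=\sigma(\omega;N(n))$. By (1), $|v_\omega(\mathbf 1_{\{x\}})|\ge\rho$ when $x$ is optimal at $\omega$. Therefore
$$\sigma_n(\omega)\ge c/\sqrt{M(n)}.\tag4$$
Fix $\eta$ so small that $\Gamma^\eta$ contains a set of positive measure from every piece of $\Gamma$.

**Lemma 5.** *On connected runs, the following hold for large $n$.*

*(a) Every policy has $\bar\ell_n\ge c\int_{\Gamma^\eta}\sigma_n^2\,d\mu$.*

*(b) Every policy has $\bar\ell_n\ge c(\sum_ep_e(n))^2$. If $e$ contains a hidden design, then also $\bar\ell_n\ge cp_e(n)$.*

*(c) Both versions of DSTS have $p_e(n)\ge c/\sqrt{M(n)}$ for $e\in E$. In particular, $\kappa_n(V)\ge c\sqrt n$.*

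*Proof.* Consider $\theta=\omega+\gamma\xi$ with $\omega\in\Gamma^\eta$ and $|\gamma-\tau_\omega(\hat f_n)|\le\sigma_n(\omega)/2$. Then $\theta-\omega\to0$ uniformly.

The information $J_N$ splits over objectives, and coordinate $j$ of $a(g)$ depends only on $g_j$. The squared dual norm of $v_\theta$ therefore has the form $\sum_j\theta_j^2s_{j,n}^2$ on each piece. The coordinates of $\omega$ are bounded below, so its ratio to $\sigma_n^2(\omega)$ tends to one.

By (2) and Lemma 4, $\theta\cdot a(g)/\sigma_n(\omega)$ is uniformly asymptotically normal, with variance one and a mean of absolute value at most $\frac12+o(1)$. Each of the two tied designs thus leads all others by $\sigma_n(\omega)/2$ with posterior probability at least $1/7$.

At such a $\theta$, every query has expected loss at least $\sigma_n(\omega)/14$, and both versions of DSTS query the tied pair with probability at least $c$. The interval of $\gamma$ has length $\sigma_n(\omega)$. Integrating gives (a), and with (4) it gives (c).

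For (b), put $p=\sum_ep_e(n)$. Given the history, the query and $\theta_n$ are independent of the unknown objectives. For $g$ near $f$, Lemma 2(a) shows that the loss is at least $\gamma/2$ with probability at least $p-C\gamma$. Take $\gamma=p/(2C)$. For such $g$, hidden designs lose a constant at every $\theta$. Since these $g$ have posterior mass tending to one, (b) follows. ∎

For a hidden design $w$, put $\Pi_w(n)=\sum_{t<n}\pi_t(\{w\})$. When one sample selects $w$, the other design is exposed with probability tending to one. Under DSTS, the counting principle gives
$$N_w(n)\le3\Pi_w(n)+C,\qquad\kappa_n(V\cup\{w\})\ge c\min(\Pi_w(n),\sqrt n)-C.\tag5$$
The same holds under modified DSTS when $w\notin Z$. Its forced comparisons also give $\kappa_n(V\cup Z)\ge c\sqrt n$.

Fix $x_0\in V$. For $U\supseteq V$, let $g^U$ equal $g$ on $U$ and $f+g(x_0)-f(x_0)$ elsewhere. Then $\|g^U-f\|=\|g-f\|_U$ and $\|g^U-g'^U\|=\|g-g'\|_U$.

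**Lemma 6.** *Consider either DSTS with an exposed origin and $U=V$, or modified DSTS with $U=V\cup Z$. Fix a small $\eta_0>0$. Call $g$ bad if $\|g-f\|_U>\eta_0$ or if some design hidden under $f$ is exposed under $g$.*

*If $g$ is not bad, then $g$ and $g^U$ make the same choices and give the same utilities on $U$. Moreover, both sums*
$$\sum_{t\le n}\mathbf P_t(g\text{ is bad}),\qquad\sum_{t\le n}\mathbf E_t\big[r(g,g');\ g\text{ or }g'\text{ is bad}\big]$$
*are almost surely bounded by a power of $\log n$ for large $n$.*

*Proof.* Here "hidden" always refers to $f$. Choose $\eta_0$ so that, within distance $\eta_0$ of $f$, all orderings are unchanged, no hidden design is exposed, and Lemma 2(a) applies.

Call $g$ *anchored* if $Z\subseteq U$, or if $\zeta=\max$ and every $g_j$ is maximized in $U$. A maximizer of $g_j$ is optimal at $\theta=\mathbf e_j$, so a function that is not bad is anchored.

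Suppose that $g$ is anchored, $U'\supseteq U$ and $\|g-f\|_{U'}\le\eta_0$. Then $z(g^{U'})=z(g)$, so the utilities on $U'$ agree. In particular, no hidden design in $U'$ is exposed under $g$. Taking $U'=U$ gives the first claim.

For $w\notin U$, let $H_w$ be the event that $w$ is exposed under $g$ and $\|g-f\|_{U\cup\{w\}}>\eta_0$. Suppose that $\|g-f\|_U\le\eta_0$ and that no $H_w$ occurs. A maximizer $w\notin U$ of some $g_j$ would be exposed and would have changed its order relative to the maximizer of $f_j$. It would then satisfy $H_w$. So $g$ is anchored, and the previous paragraph shows that it is not bad.

The probabilities $\mathbf P_t(\|g-f\|_U>\eta_0)$ are summable by (3). It remains to bound $\sum_{t\le n}\mathbf P_t(H_w)$. By (3) and (5),
$$\mathbf P_t(H_w)\le Ce^{-c\Pi_w(t)}+Ce^{-c\sqrt t}.$$
The iterations with $\Pi_w(t)>c^{-1}\log n$ therefore contribute $O(1)$.

In the other iterations, $N_w(t)=O(\log n)$, and the probabilities $\pi_t(\{w\})$ sum to $O(\log n)$. Lemma 3 gives
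$$\mathbf P_t(H_w)\le q_t(\{w\})\le C(\log n)^{3m}\pi_t(\{w\})+\varepsilon_{t,n}.$$
By (3) and $\kappa_t(\mathbb X)\to\infty$, we have $\sum_{t\le n}\varepsilon_{t,n}=O(1)$. This bounds the first sum.

For the second, use $r(g,g')\le C\|g\|$ and split at $\|g\|=\log t$. The contribution from larger values is summable by (3). ∎

### A.4 Proof of Theorem 1

**Part (a).** Here $f$ is random and all constants are deterministic. Fix the horizon $n$, and let $p_A(t)$ be the conditional probability of a query across $(A,A^c)$. We first show that
$$\min\{q_t(A),q_t(A^c)\}\le C\delta^{1-m}p_A(t)+4\varepsilon_{t,n},\tag6$$
with $\delta$ as in Lemma 3. We may assume that $\varepsilon_{t,n}\le1/4$. Note that
$$p_A(t)=2\,\mathbf E_\theta[\pi_t(A,\theta)\,\pi_t(A^c,\theta)].$$

If $\pi_t(A,\theta)<1/2$ for all $\theta$, then $p_A(t)\ge\pi_t(A)$, and Lemma 3 gives (6). The same argument applies to $A^c$.

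Otherwise, since $\Theta$ is connected, there are points $\theta_0,\theta_1$ within distance $\delta/2$ such that $\pi_t(A,\theta_0)\ge1/2$ and $\pi_t(A^c,\theta_1)\ge1/2$. By Lemma 3, both probabilities are at least $c$ on the ball of radius $\delta/2$ around $\theta_0$. Thus $p_A(t)\ge c\delta^{m-1}$, and (6) follows.

Now let $g$ be a posterior draw at time $t\le n$. It has the same joint law with the data as $f$ does. By Gaussian tails, Hoeffding's inequality and a union bound over counts, the following hold with probability $1-O(n^{-2})$:

- both $\|f\|$ and $\|g\|$ are at most $C\sqrt{\log n}$;
- on every queried pair $e$, their win probabilities are within $\sqrt{2\log n/N_e}$ of the empirical frequencies.

By Cauchy–Schwarz, the exceptional events contribute $O(1)$ to $\mathbf ER_n$. Outside them, the logistic slope is at least $e^{-C\sqrt{\log n}}$. Hence $\|f-g\|_e\le n^{o(1)}/\sqrt{1+N_e}$ for every pair $e$.

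Let $U$ be the set of designs exposed under $f$ or $g$. It contains the maximizers of all objectives of both functions. Because $\zeta=\max$, the loss of $\chi(g,\theta_t)$ is at most $C\|f-g\|_U$. The loss vanishes if $|U|=1$.

Otherwise, the pairs with count greater than $\kappa_t(U)$ fail to connect $U$. One of their components $A$ splits $U$ and has $N_A\le1+|\mathbb X|^2\kappa_t(U)$. So the loss is at most $K/\sqrt{N_A}$ for some cut $A$ that splits $U$, where $K=n^{o(1)}$.

Fix a threshold $N_0$. A given cut splits $U$ with conditional probability at most $2\min\{q_t(A),q_t(A^c)\}$. Each query across the cut increases $N_A$ by one, and $\sum_{t\le n}\mathbf E\varepsilon_{t,n}=O(1)$. By (6), the cuts with $N_A\le N_0$ contribute at most
$$n^{o(1)}\Big(1+\sum_A\mathbf E\sum_{t\le n}N_A(t)^{(m-2)/2}p_A(t)\mathbf 1\{N_A(t)\le N_0\}\Big)\le n^{o(1)}N_0^{m/2}.$$

In the remaining case, the loss is at most $\gamma=K/\sqrt{N_0}$. It is positive only if two utilities under $f$ differ by at most $\gamma$. By (1), this has prior probability $O(\gamma)$, since the prior has bounded conditional densities on lines in each direction $\mathbf 1_{\{x\}}$. This case contributes $O(n\gamma^2)$. Taking $N_0=n^{2/(m+2)}$ proves (a).

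**Part (b).** By Fatou's lemma and Theorem 2(a), which is proved independently below, it suffices to show that the origin is dominated with positive probability. We construct $f$ and designs $x,x'$ such that:

- $x$ is strictly better in every objective than all designs outside $\{x,x'\}$;
- $z_1$ gives positive total weight to those designs;
- along some interior segment of $\Theta$, one of $x,x'$ has the unique bottleneck 1, the other has the unique bottleneck 2, and $u_x-u_{x'}$ changes sign.

These conditions persist under small perturbations, and for generic $f$ they imply a dominated origin. Multiplying $f$ by a large constant makes $b$ a small perturbation, so we may take $b=0$.

*Case 1: $\zeta(\mathbf 1_{\{x,x'\}})<1$ for some pair.* Lowering all other designs then lowers the origin without bound. For large $L$, we can therefore place them below both $x$ and $x'$ so that
$$y(x)=(L,L+1,L+1,\dots),\qquad y(x')=(L+1,L,L+1,\dots).$$
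Near the center of $\Theta$, the bottlenecks are 1 and 2, and $u_x-u_{x'}=(L-\rho)(\theta_1-\theta_2)$.

*Case 2: $\zeta$ equals one on the indicator of every pair.* All weight then lies on the top two designs. Since $\zeta\ne\max$, some $x$ has $\zeta(\mathbf 1_{\{x\}})<1$. Choose $f_1$ whose top three designs are $x,w,x'$, in that order. Then $\alpha_{1,w}>0$ and $y_1(x)>0>y_1(x')$.

Let $f_2$ be the indicator of $x'$, so that $y_2(x)\le0\le y_2(x')$. Set $f_k=f_1$ for $k\ge3$. On the convex set of interior $\theta$ with $\theta_k<\theta_1$ for all $k\ge3$, the unique bottlenecks of $x$ and $x'$ are 2 and 1. Design $x$ wins near $\mathbf e_1$, and $x'$ wins near $\mathbf e_2$. Fix a segment between two such points, and raise $f_2(x)$ slightly to make the domination strict. ∎

### A.5 Proof of Theorem 2

Let $w$ and $j$ be as in the definition of a dominated origin. Let $h$ be the unit change in $f_j(w)$. On the piece of $\Gamma$ in that definition, $|v_\omega(h)|=\alpha_{j,w}\omega_j$, while $J_N(h)\le CN_w$. On connected runs of any policy, Lemma 5(a) gives
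$$\bar\ell_n\ge c/N_w(n).\tag7$$

**Part (a).** Under any origin, a sample can select $w$ only if $w$ is not strictly dominated in that sample. By (3) and (5),
$$\pi_t(\{w\})\le Ce^{-c\Pi_w(t)}+Ce^{-c\sqrt t}.$$
Once $\Pi_w$ exceeds $c^{-1}\log n$, its remaining increments up to time $n$ sum to $O(1)$. Thus $N_w(n)=O(\log n)$, and (7) gives $\bar R_n=\Omega(n/\log n)$.

For the upper bound, let $w'$ be any hidden design. A small ball around $f$ eventually has posterior mass at least $1/2$. By (1), translating it by a fixed large multiple of $\mathbf 1_{\{w'\}}$ makes $w'$ uniquely optimal for every $\theta$. This translation changes the log posterior density by at most $CN_{w'}$.

By (5), $\pi_t(\{w'\})\ge ce^{-C\Pi_{w'}(t)}$ for large $t$. Summing gives $\Pi_{w'}(n)\ge cne^{-C\Pi_{w'}(n)}$, so $\Pi_{w'}(n)\ge c\log n$. Hence $\kappa_n(\mathbb X)\ge c\log n$.

Use Lemma 2(a) when $g$ is near $f$, and the Lipschitz bound otherwise. For large $n$, they give
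$$r(g,g')\le C\big(\|g-\hat f_n\|^2+\|g'-\hat f_n\|^2\big).$$
By (3), $\bar\ell_n\le C/\log n$, which proves (a).

**Part (b).** By Lemma 4(b), we may assume that the run is connected. Summing (7) gives $\bar R_n\ge cn/N_w(n)$. Lemma 5(b) and the counting principle give $\bar R_n\ge cN_w(n)$ for large $n$. The larger of these bounds is at least $c\sqrt n$.

**Part (c).** Forced comparisons cost $O(\sum_{t\le n}t^{-1/2})=O(\sqrt n)$. Put $U=V\cup Z$. If neither sample is bad, Lemmas 6 and 2(a) give $r(g,g')\le C\|g-g'\|_U^2$. By (3), the expectation of this bound is $O(1/\kappa_t(U))=O(t^{-1/2})$. Bad samples contribute a power of $\log n$. Together with (b), this proves (c). ∎

### A.6 Proof of Theorem 3

**The fixed point.** For an exposed origin, every $\alpha_j$ is supported on $V$. So $v_\omega(h)$ depends only on the differences of $h$ within $V$. Since $(V,E)$ is connected,
$$F_e(\nu)=\frac2{\sqrt\pi}\int_{\Gamma_e}\sigma(\omega;\nu)\,d\mu$$
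is finite and positive for $e\in E$ and $\nu\in(0,\infty)^E$.

The map $F$ reverses order and is homogeneous of degree $-1/2$. In logarithmic coordinates, it therefore contracts the maximum norm by a factor of $1/2$. So $\nu=\frac32F(\nu)$ has a unique positive solution.

**One iteration.** Apply Lemma 2(b) to $g^V$ and $g'^V$ when neither sample is bad. By Lemma 4, $v_\omega(g-g')/\sigma_t(\omega)$ converges to $\mathcal N(0,2)$ with all moments, uniformly in $\omega$. This law has mean absolute value $2/\sqrt\pi$.

Write $\kappa_t=\kappa_t(V)$. By (3), the moments of $\sqrt{\kappa_t}\,\|g-g'\|_V$ are bounded. The posterior concentrates at $f$, so Cauchy–Schwarz controls both the remainders in Lemma 2(b) and the removal of bad samples. We obtain
$$p_e(t)=\frac2{\sqrt\pi}\int_{\Gamma_e}\sigma_t\,d\mu+o(\kappa_t^{-1/2})+O(D_t),\tag8$$
$$\bar\ell_t=\int_\Gamma\sigma_t^2\,d\mu+o(\kappa_t^{-1})+O(D_t).\tag9$$
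By Lemma 6, the errors $D_t\ge0$ have partial sums bounded by a power of $\log n$.

**The order of the counts.** For a large fixed $n_0$, let
$$\Lambda_n=\max_{n_0\le t\le n}\max\left\{\frac{M(t)}{t^{2/3}},\ \frac{t^{2/3}}{\min_{e\in E}N_e(t)}\right\}\ge1.$$
Since $\sigma_t\le C\kappa_t^{-1/2}$, summing (8) gives $M(t)\le C\Lambda_n^{1/2}t^{2/3}$ for $n_0\le t\le n$. Summing Lemma 5(c) gives $N_e(t)\ge c\Lambda_n^{-1/2}t^{2/3}$ for $e\in E$.

The constants do not depend on $n$. Thus $\Lambda_n\le C\Lambda_n^{1/2}$, and $\Lambda_n$ is bounded. The counts on $E$ therefore have order $t^{2/3}$. By (8), all other counts are $o(t^{2/3})$.

The other counts change $\sigma_t$ only by a factor $1+o(1)$. Indeed, setting the hidden values of $h$ equal to $h(x_0)$ preserves $v_\omega(h)$ and the contribution of $E$ to $J_N(h)$. That contribution is at least $ct^{2/3}\|h\|_V^2$, while the other pairs now contribute $o(t^{2/3})\|h\|_V^2$.

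**The limit.** Let
$$\Lambda=\limsup_t\max_{e\in E}\left|\log\frac{N_e(t)}{\nu_et^{2/3}}\right|<\infty.$$
For $e\in E$, the main term of (8) is within a factor $\exp(\Lambda/2+o(1))$ of $\frac23\nu_et^{-1/3}$. Summing and applying the counting principle gives $\Lambda\le\Lambda/2$. Hence $\Lambda=0$.

It follows that $\sigma_t^2(\omega)\sim t^{-2/3}\sigma^2(\omega;\nu)$ uniformly in $\omega$. Summing (9) gives the regret constant.

**The lower bound.** For an arbitrary policy, we may again assume that the run is connected. Lemma 5(a) and (4) give $\bar R_n\ge cn/M(n)$. Lemma 5(b), Cauchy–Schwarz and the counting principle give $\bar R_n\ge cM(n)^2/n$. The larger of these bounds is at least $cn^{1/3}$. ∎

### A.7 Realized regret of DSTS

Given $f$, losses are bounded. The counting principle gives $R_n\sim\sum_{t\le n}\mathbf E_tr(f,g)$ whenever this sum diverges. Here $f$ is held fixed inside the expectation.

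On each interval used in the proof of Lemma 5, a sample selects the wrong design with probability at least $1/7$, at cost $|\gamma|$. The integral of $|\gamma|$ over an interval of length $\sigma_t$ is at least $\sigma_t^2/4$. Hence $\mathbf E_tr(f,g)\ge c\int_{\Gamma^\eta}\sigma_t^2\,d\mu$. With the counts established above, this gives $R_n\ge c\bar R_n$ in Theorems 2 and 3.

For the upper bound, compare $L_n(\hat f_n)$ with the model that fits each win probability separately. Let $p_{e,j}$ and $\hat p_{e,j}$ be the true and empirical win probabilities. The law of the iterated logarithm gives
$$B_n(f)\le\sum_{e,j}N_e\,\mathrm{KL}(\hat p_{e,j}\,\|\,p_{e,j})\le C\sum_{e,j}N_e(\hat p_{e,j}-p_{e,j})^2=O(\log\log n).$$
The termwise lower bound on $B_n$ then yields $\|\hat f_n-f\|_U^2=O(\log\log n/\kappa_n(U))$. By (3), the same bound holds for $\mathbf E_n\|g-f\|_U^2$.

Apply Lemma 2(a) with $U=\mathbb X$ for Theorem 2. For Theorem 3, apply it with $U=V$ together with Lemma 6. In both cases, $R_n\le C\bar R_n\log\log n$. ∎
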